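# Strict monotonicity and unique minimizers of the population least-squares criterion in the monotone single index model

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a monotone single index model with a constrained index, the target of the least squares estimator is determined by a population criterion. Balabdaoui, Durot and Fragneau proved that the profile of this criterion is monotone along circular arcs through the true index. They left open strict monotonicity, uniqueness of the constrained minimizer and convergence of the estimators. We strengthen their theorem to a Pythagorean inequality, valid for every covariate distribution. Under assumptions weaker than theirs, the profile is then strictly monotone wherever it is below its maximum, and a lower bound on the density makes its slope positive. We deduce that the minimizer over any closed set of indices is unique for generic covariate distributions, unless no admissible index improves on a constant fit. For elliptical covariates we obtain quadratic growth of the criterion, and a cube-root rate, up to logarithms, for misspecified sparse estimators in growing dimension.

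*AMS subject classification:* 62G05, 62G08

*Key words and phrases:* Isotonic projection; Least-squares; Misspecification; Single index model

## 1 Introduction

A monotone single index model describes a real response $Y$ through one linear combination of the covariates $X\in\mathbb R^d$, $d\ge2$:

$$\mathbb E(Y\mid X)=\Psi_0(\alpha_0^TX).\tag{1}$$

The index $\alpha_0$ lies in the unit sphere $\mathbb S^{d-1}$ and the ridge function $\Psi_0$ in the class $\mathcal M$ of nondecreasing functions. Prior information such as sparsity is expressed by a nonempty closed set $\mathcal S\subset\mathbb S^{d-1}$, which may fail to contain $\alpha_0$. Given independent copies $(X_i,Y_i)$ of $(X,Y)$, the least squares estimator (LSE) minimizes $\sum_{i\le n}(Y_i-\Psi(\alpha^TX_i))^2$ over $\mathcal S\times\mathcal M$. The corresponding population criterion and its profile are

$$\mathbb M(\alpha,\Psi)=\mathbb E\big[(\Psi_0(\alpha_0^TX)-\Psi(\alpha^TX))^2\big],\qquad \widehat{\mathbb M}(\alpha)=\inf_{\Psi\in\mathcal M}\mathbb M(\alpha,\Psi).$$

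The closest earlier work is Balabdaoui, Durot and Fragneau (2021), called BDF below. Their Theorem 2.5 gives $\widehat{\mathbb M}(\alpha)\le\widehat{\mathbb M}(\beta)$ when $\alpha$ lies on the arc from $\alpha_0$ to $\beta$. It requires a bounded $\Psi_0$, a convex support, and uniformly bounded densities for the projections of $X$. For Gaussian $X$, their Theorem 2.6 shows that a point of $\mathcal S$ nearest to $\alpha_0$ is a minimizer. BDF leave uniqueness of the minimizer and convergence of the constrained estimators open, and identify strict monotonicity as the obstacle.

Other related results concern the true index or Gaussian covariates. Balabdaoui, Durot and Jankowski (2019) prove the rate $n^{-1/3}$ for the unconstrained LSE. Dai et al. (2022) obtain this rate, up to sparsity and logarithmic factors, when $\alpha_0$ is sparse and $\Psi_0$ is Lipschitz. They use a quadratic growth condition at $\alpha_0$, which they verify for Gaussian mixtures. For Gaussian $X$, quantitative information on the criterion is available from the Ornstein–Uhlenbeck semigroup; see Wang et al. (2025) and the references there.

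Our main result is that, for every distribution of $X$ and $\alpha,\beta$ as above,

$$\widehat{\mathbb M}(\beta)\ \ge\ \widehat{\mathbb M}(\alpha)+\mathbb E\big[(f_\alpha-f_\beta)^2\big],\tag{2}$$

where $f_\alpha$ is the best monotone fit with index $\alpha$. Starting from (2), we settle the question of strict monotonicity and prove uniqueness and convergence theorems for the case $\alpha_0\notin\mathcal S$.

The results are stated in Section 2. Section 3 gives examples showing their limits, and Section 4 is a discussion. The proofs are in Section 5. Appendix A treats the LSE and the maximum likelihood estimator (MLE).

## 2 Main results

### 2.1 The minimization problem

Write $V=\alpha_0^TX$ and $m=\Psi_0(V)$, and let $\|\cdot\|_p$ be the $L_p$-norm for the law $P$ of $X$. Throughout, $\Psi_0$ is real valued and

$$0<\sigma^2:=\operatorname{Var}(m)<\infty .$$

The profile is unchanged when $\alpha$ is multiplied by a positive number, so the norm defining the sphere is immaterial. It is Euclidean unless stated otherwise. We allow elements of $\mathcal M$ to take the values $\pm\infty$. By truncation, this does not change $\widehat{\mathbb M}$.

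The square-integrable variables $\Psi(\alpha^TX)$, $\Psi\in\mathcal M$, form a convex cone $\mathcal C_\alpha$. It is closed, as one sees by taking the upper limit of the ridge functions along an almost surely convergent subsequence. Let

$$f_\alpha=\widehat\Psi_\alpha(\alpha^TX)$$

be the projection of $m$ on $\mathcal C_\alpha$, so that $\widehat{\mathbb M}(\alpha)=\|m-f_\alpha\|_2^2$. The following conditions are assumed only where indicated.

- **(A1)** Every affine hyperplane has $P$-measure zero.
- **(A2)** The support of $P$ is convex. Its interior is denoted by $\Omega$.
- **(A3)** On each compact subset of $\Omega$, $P$ is bounded below by a positive multiple of Lebesgue measure.

The assumptions of Theorem 2.5 of BDF imply (A1) and (A2). We first record existence of minimizers, without the boundedness and density ratio conditions of their Theorem 2.2.

**Theorem 2.1.** *Under (A1), the map $\alpha\mapsto f_\alpha$ is continuous from $\mathbb S^{d-1}$ to $L_2(P)$. Hence $\widehat{\mathbb M}$ is continuous, and $\mathbb M$ attains its minimum over $\mathcal S\times\mathcal M$.*

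### 2.2 Minimization with respect to the ridge function

The basic observation is that $f_\alpha$ remains optimal in a much larger class of bivariate functions.

**Theorem 2.2.** *Let $X$ have any distribution. Let $K:\mathbb R^2\to[-\infty,\infty]$ be Borel, nondecreasing in its first argument and nonincreasing in its second. If $g=K(\alpha^TX,\alpha_0^TX)$ is square integrable, then*

$$\mathbb E[(m-f_\alpha)g]\le0\qquad\text{and}\qquad\|m-g\|_2^2\ge\widehat{\mathbb M}(\alpha)+\|f_\alpha-g\|_2^2 .$$

### 2.3 Minimization with respect to the index

We write $\alpha\preceq\beta$ if, for some unit vector $e\perp\alpha_0$ and some $0\le\theta\le\omega\le\pi$,

$$\alpha=\cos\theta\,\alpha_0+\sin\theta\,e,\qquad\beta=\cos\omega\,\alpha_0+\sin\omega\,e.\tag{3}$$

The next theorem is the main result.

**Theorem 2.3.**

1. *Let $X$ have any distribution. If $\alpha\preceq\beta$, then for every $\Psi\in\mathcal M$,*
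$$\mathbb M(\beta,\Psi)\ge\widehat{\mathbb M}(\alpha)+\|f_\alpha-\Psi(\beta^TX)\|_2^2.\tag{4}$$
*In particular, (2) holds.*
2. *Assume (A1) and (A2). If $\alpha\preceq\beta$, $\alpha\ne\beta$ and $\widehat{\mathbb M}(\alpha)<\sigma^2$, then $\widehat{\mathbb M}(\alpha)<\widehat{\mathbb M}(\beta)$.*
3. *Assume (A1)–(A3). For every compact $\mathcal K\subset\{0<\widehat{\mathbb M}<\sigma^2\}$ there is $\kappa>0$ such that*
$$\widehat{\mathbb M}(\beta)-\widehat{\mathbb M}(\alpha)\ge\kappa\|\beta-\alpha\|\qquad\text{whenever }\alpha\in\mathcal K,\ \alpha\preceq\beta .$$

Under (A1) and (A2), on each half circle from $\alpha_0$ to $-\alpha_0$, the profile therefore increases strictly from $0$ until it reaches $\sigma^2$, the loss of the best constant fit. It then stays at that value.

Strict monotonicity does not by itself give uniqueness; see Example 3.3. However, non-uniqueness is exceptional. Let $\mathcal H$ be the open unit ball of $C_0(\mathbb R^d)$, the space of continuous functions vanishing at infinity. For $h\in\mathcal H$, let $P_h$ be the probability measure proportional to $(1+h)P$.

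**Theorem 2.4.** *Assume that $P$ has a Lebesgue density and convex support. Assume also that $\Psi_0$ is strictly increasing or that the support is $\mathbb R^d$. For every nonempty closed $\mathcal S$ there is a set $\mathcal N\subset\mathcal H$, meagre and null for every nondegenerate Gaussian measure on $C_0(\mathbb R^d)$, with the following property. If $X$ has law $P_h$ with $h\in\mathcal H\setminus\mathcal N$, then either $f_\alpha$ is constant for all $\alpha\in\mathcal S$, or $\widehat{\mathbb M}$ has exactly one minimizer in $\mathcal S$.*

For elliptical covariates the minimizer can be identified. Consider the condition

- **(E)** $X=\Sigma^{1/2}Z$, where $\Sigma$ is positive definite, $Z$ is spherically symmetric and $\mathbb P(Z=0)=0$. If $d=2$, then (A2) and (A3) also hold.

No moment of $X$ is required. Under (E), the sphere, norms and angles refer to $\langle\alpha,\beta\rangle=\alpha^T\Sigma\beta$. All variables $\alpha^TX$ with $\|\alpha\|=1$ then have the same law $F_0$, and $\|\cdot\|_{F_0}$ denotes the $L_2(F_0)$-norm. Put $\theta^*=\min_{\alpha\in\mathcal S}\angle(\alpha,\alpha_0)$.

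**Theorem 2.5.** *Assume (E), and let $\mathcal S$ be nonempty and closed.*

1. *We have $\widehat{\mathbb M}(\alpha)=G(\angle(\alpha,\alpha_0))$, where $G$ is nondecreasing on $[0,\pi]$ and strictly increasing on $[0,\pi/2]$. If $\theta^*<\pi/2$, the minimizers in $\mathcal S$ are exactly the points nearest to $\alpha_0$.*
2. *For almost every $\alpha_0\in\mathbb S^{d-1}$ there are $\alpha^*\in\mathcal S$ and $\gamma>0$ such that*
$$\langle\alpha^*-\alpha,\alpha_0\rangle\ge\gamma\|\alpha-\alpha^*\|^2\qquad\text{for all }\alpha\in\mathcal S.\tag{5}$$
3. *Suppose that (5) holds and that $\theta^*$ belongs to a compact set $\Theta\subset(0,\pi/2)$. With $\Psi^*=\widehat\Psi_{\alpha^*}$, every $(\alpha,\Psi)\in\mathcal S\times\mathcal M$ satisfies*
$$\mathbb M(\alpha,\Psi)-\mathbb M(\alpha^*,\Psi^*)\ge\max\big\{\kappa\gamma\|\alpha-\alpha^*\|^2,\ \|\Psi-\Psi^*\|_{F_0}^2\big\}.\tag{6}$$
*The constant $\kappa>0$ depends only on $\Psi_0$, $\Theta$ and the law of $(Z_1,Z_2)$.*

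## 3 Some examples

**Example 3.1 (sharpness of Theorem 2.3).** Equality holds in (2) when $\alpha=\alpha_0$ or $\beta=-\alpha_0$. For standard Gaussian $X$ and $\Psi_0(t)=t$, the profile at angle $\theta$ is $\sin^2(\min\{\theta,\pi/2\})$. Thus a plateau can occur, and the slope can vanish at both levels $0$ and $\sigma^2$.

Condition (A2) cannot simply be dropped from part 2. If $X$ is uniform on two small balls centered at $\pm\alpha_0$ and $\Psi_0(t)=1(t>0)$, the profile vanishes near $\alpha_0$.

**Example 3.2 (no other pairs can be compared for all designs).** Suppose that $\alpha\preceq\beta$ fails. Then $\beta\ne-\alpha_0$, and $\alpha$ is outside the convex cone generated by $\alpha_0$ and $\beta$. By separation, there is $z$ with $\alpha^Tz<0<\min\{\alpha_0^Tz,\beta^Tz\}$. Take $\Psi_0(t)=t$ and $X\sim N(0,zz^T+\varepsilon I_d)$ with $\varepsilon$ small. Then $m$ is negatively correlated with $\alpha^TX$ and positively correlated with $\beta^TX$. Hence $\widehat{\mathbb M}(\beta)<\sigma^2=\widehat{\mathbb M}(\alpha)$.

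**Example 3.3 (the exceptional set in Theorem 2.4 is needed).** Let $X_1,X_2,\xi$ be independent standard Gaussian variables, and put $m=X_3=X_1^2+X_2^2+\xi$. Let $\mathcal S$ consist of the unit vectors with zero third coordinate. By rotation invariance, every point of $\mathcal S$ is a minimizer. The fits are not constant, because $\operatorname{cov}(m,1(X_1>1))>0$.

**Example 3.4 (sparse indices).** Let $\Sigma=I_d$, and let $\mathcal S$ be the set of unit vectors with at most $s$ nonzero coordinates. Denote the ordered absolute coordinates of $\alpha_0$ by $a_1\ge\dots\ge a_d$, and suppose $a_s>a_{s+1}>0$. Put $\rho=(a_1^2+\dots+a_s^2)^{1/2}$. Let $\alpha^*$ be obtained by keeping these $s$ coordinates of $\alpha_0$ and dividing by $\rho$. Then $\cos\theta^*=\rho$, and (5) holds with

$$\gamma=\frac\rho2\Big(1-\frac{a_{s+1}}{a_s}\Big).$$

Indeed, (5) says that $\alpha^*$ maximizes $\langle\alpha,\alpha_0-2\gamma\alpha^*\rangle$ over $\mathcal S$. Subtracting $2\gamma\alpha^*$ multiplies the $s$ leading coordinates by $a_{s+1}/a_s$, so they remain the largest in absolute value.

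**Example 3.5 (convex ridge functions).** BDF suggest that their variational results might extend to convex ridge functions. This fails for general designs, even between $\alpha_0$ and an orthogonal direction. Let $T$ be uniform on the five points $(0,0)$ and $(\pm1,\pm1)$. Let $X=T+\varepsilon\xi$ with $\xi$ an independent standard Gaussian vector, and let $m=X_1^2$.

The convex profile vanishes at $(1,0)$. At $(0,1)$ it is at most $\mathbb E(X_1^2-X_2^2)^2$, which tends to zero with $\varepsilon$. At $(1,1)/\sqrt2$ it is at least

$$\mathbb E\operatorname{Var}(X_1^2\mid T_1+T_2,\xi)\longrightarrow\mathbb E\operatorname{Var}(T_1^2\mid T_1+T_2)=2/15 .$$

## 4 Discussion

BDF prove monotonicity by exchanging neighboring observations in an empirical problem and passing to the limit, a step that does not preserve strict inequalities. Theorem 2.2 works directly at the population level. It shows that $f_\alpha$ is the projection of $m$ on a cone containing every $\mathcal C_\beta$ with $\alpha\preceq\beta$. The remainder in (2) is the usual one for such a projection.

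Under (E), Theorem A.2 and Example 3.4 give convergence of the sparse LSE when the sparsity level is too small and the dimension grows with $n$. This is the application proposed in Section 4 of BDF.

Some limitations remain. The constant $\kappa$ comes from a compactness argument and is not explicit. Outside the elliptical family we prove generic uniqueness and consistency of the LSE, but no rate. We do not claim that the rate in Theorem A.2 is optimal for the index. Finally, the MLE is treated only with its ridge function restricted to a compact range.

## 5 Proof of the main results

The variable $f_\alpha$ is a conditional expectation given a $\sigma$-lattice, and the following properties are classical (Brunk, 1965; see also Arnold and Ziegel, 2024):

$$\mathbb E[(m-f_\alpha)g]\le0\quad(g\in\mathcal C_\alpha),\qquad\mathbb E[m\mid f_\alpha]=f_\alpha.\tag{7}$$

The first holds for any projection on a convex cone. The second holds because $f_\alpha+tk(f_\alpha)\in\mathcal C_\alpha$ for bounded Lipschitz $k$ and small $|t|$.

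Consequently $\widehat{\mathbb M}(\alpha)=\sigma^2-\operatorname{Var}(f_\alpha)$. Also, $f_\alpha$ is constant if and only if $\operatorname{cov}(m,g)\le0$ for all $g\in\mathcal C_\alpha$. Chebyshev's association inequality then gives $\widehat{\mathbb M}(-\alpha_0)=\sigma^2$.

We shall use the nondecreasing function $q(c)=\inf\{v:\Psi_0(v)>c\}\in[-\infty,\infty]$. It satisfies

$$m>c\ \Rightarrow\ V\ge q(c),\qquad m\le c\ \Rightarrow\ V\le q(c).\tag{8}$$

### 5.1 Proof of Theorem 2.1

For bounded $\Psi\in\mathcal M$, the map $\alpha\mapsto\mathbb M(\alpha,\Psi)$ is continuous by (A1) and dominated convergence. Hence $\widehat{\mathbb M}$ is upper semicontinuous.

Let $\alpha_k\to\alpha$. As in BDF, we use Helly's theorem: any subsequence has a further subsequence along which $\widehat\Psi_{\alpha_k}$ converges pointwise to some $\Psi\in\mathcal M$. By monotonicity, $\widehat\Psi_{\alpha_k}(u_k)\to\Psi(u)$ whenever $u_k\to u$ and $\Psi$ is continuous at $u$. By (A1), $f_{\alpha_k}\to\Psi(\alpha^TX)$ almost surely. Fatou's lemma gives

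$$\widehat{\mathbb M}(\alpha)\le\mathbb M(\alpha,\Psi)\le\liminf\widehat{\mathbb M}(\alpha_k)\le\limsup\widehat{\mathbb M}(\alpha_k)\le\widehat{\mathbb M}(\alpha).$$

Thus $\Psi(\alpha^TX)=f_\alpha$. The variables $m-f_{\alpha_k}$ converge almost surely to $m-f_\alpha$ and their $L_2$-norms converge to its norm, so they converge in $L_2$. $\square$

### 5.2 Proof of Theorem 2.2

Write $U=\alpha^TX$ and $f=f_\alpha$. We begin with a conditional version of (7).

**Lemma 5.1.** *If $k:\mathbb R^2\to\mathbb R$ is bounded, Borel and nondecreasing in its first argument, then $\mathbb E[(m-f)k(U,f)]\le0$.*

*Proof.* Fix $u\in\mathbb R$ and put $c_u=\widehat\Psi_\alpha(u)$. Outside the event $\{f=c_u\}$ we have $1(U>u)=1(f>c_u)$. By (7), the variable

$$\mathbb E[(m-f)1(U>u)\mid f]$$

therefore vanishes outside that event. It is constant on the event, and its mean is nonpositive by (7). Hence it is almost surely nonpositive.

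Using a regular conditional distribution, define $\nu_c(A)=\mathbb E[(m-c)1(U\in A)\mid f=c]$. For almost every $c$ under the law of $f$, this finite signed measure has total mass zero and satisfies $\nu_c((u,\infty))\le0$ for all rational $u$. By monotone limits, the inequality extends to all open or closed upper half-lines. Integrating over the level sets of $k(\cdot,c)$ gives $\int k(u,c)\,\nu_c(du)\le0$. Now integrate in $c$. $\square$

To prove the first inequality of the theorem, we may assume by truncation that $K$ is bounded. Define $K(u,\pm\infty)$ by monotone limits. By (8), $V\ge q(f)$ when $m>f$, and $V\le q(f)$ when $m<f$. In both cases,

$$(m-f)K(U,V)\le(m-f)K(U,q(f)).$$

This is the single-crossing comparison behind Chebyshev's association inequality, applied at the random level $f$. The right side has nonpositive mean by Lemma 5.1.

Finally, $\mathbb E[(m-f)f]=0$, so

$$\|m-g\|_2^2=\|m-f\|_2^2+\|f-g\|_2^2-2\,\mathbb E[(m-f)g].$$

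This proves the second inequality. $\square$

### 5.3 Proof of Theorem 2.3

*Part 1.* We may assume that $\Psi(\beta^TX)$ is square integrable. If $\alpha=\alpha_0$, then $f_\alpha=m$ and (4) is an equality. Otherwise $\beta=a\alpha-b\alpha_0$ with $a,b\ge0$. In the notation of (3), take $a=\sin\omega/\sin\theta$ and $b=\sin(\omega-\theta)/\sin\theta$ if $\theta<\pi$, and $(a,b)=(1,0)$ if $\theta=\pi$. Theorem 2.2 with $K(u,v)=\Psi(au-bv)$ gives (4). In all cases we also obtain

$$\mathbb E[(m-f_\alpha)g]\le0\qquad(\alpha\preceq\beta,\ g\in\mathcal C_\beta).\tag{9}$$

*Part 2.* This follows from (2) and the next lemma.

**Lemma 5.2.** *Assume (A1) and (A2). If $\alpha\ne\beta$ and $f_\alpha$ is not constant, then $\|f_\alpha-f_\beta\|_2>0$.*

*Proof.* Suppose that $f_\alpha=f_\beta$ almost surely, and choose $c$ with $0<\mathbb P(f_\alpha>c)<1$. By (A1), this event coincides almost surely with both $\{\alpha^TX>u\}$ and $\{\beta^TX>t\}$, for some real $u,t$. The open sets

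$$\Omega\cap\{\alpha^Tx>u,\ \beta^Tx<t\},\qquad\Omega\cap\{\alpha^Tx<u,\ \beta^Tx>t\}$$

are null and hence empty.

By (A1) and (A2), $\Omega$ is convex and dense in the support, so it contains a point $x$ with $\alpha^Tx=u$. The vector $z=\alpha-\beta$ satisfies $\alpha^Tz>0>\beta^Tz$. For small $\varepsilon>0$, the point $x+\varepsilon z$ is in the first set if $\beta^Tx\le t$, and $x-\varepsilon z$ is in the second set otherwise. This is a contradiction. $\square$

*Part 3.* We decompose the loss over level sets, as in Ehm et al. (2016) and Jordan, Mühlemann and Ziegel (2022). Let $J=(\operatorname{ess\,inf}m,\operatorname{ess\,sup}m)$, and note that $q$ is finite on $J$. Put $t_\beta(c)=\inf\{w:\widehat\Psi_\beta(w)>c\}$.

**Lemma 5.3.** *Assume (A1), and let $\alpha=\lambda(\beta+\delta\alpha_0)$ with $\lambda,\delta>0$. For $c\in J$, set*

$$A_c=\{\beta^TX+\delta V>t_\beta(c)+\delta q(c)\},\qquad B_c=\{\beta^TX>t_\beta(c)\}.$$

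*Then*

$$\widehat{\mathbb M}(\beta)-\widehat{\mathbb M}(\alpha)\ge2\int_J\mathbb E\big[|m-c|\,1_{A_c\triangle B_c}\big]\,dc .$$

*Proof.* Let $g$ be the supremum of the $c\in J$ for which $A_c$ occurs, with $\sup\emptyset=\inf J$. It is a nondecreasing function of $\alpha^TX$. The events $A_c$ decrease with $c$, so $1(g>c)=1_{A_c}$ except possibly at $c=g$.

Put $M_c=\{V>q(c)\}$. By (A1), almost surely $M_c=\{m>c\}$ and $B_c=\{f_\beta>c\}$. Moreover $B_c\cap M_c\subset A_c\subset B_c\cup M_c$, also when $t_\beta(c)$ is infinite. Therefore

$$1_{B_c\triangle M_c}=1_{A_c\triangle M_c}+1_{A_c\triangle B_c}.\tag{10}$$

The variables $m$, $g$ and $f_\beta=\mathbb E[m\mid f_\beta]$ take values in the closure of $J$ in $[-\infty,\infty]$. For $y,z$ in that closure, with $y$ finite,

$$(y-z)^2=2\int_J|y-c|\,\big|1(y>c)-1(z>c)\big|\,dc .$$

Multiplying (10) by $2|m-c|$ and integrating gives

$$\widehat{\mathbb M}(\beta)=\|m-g\|_2^2+2\int_J\mathbb E\big[|m-c|\,1_{A_c\triangle B_c}\big]\,dc,$$

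and $\|m-g\|_2^2\ge\widehat{\mathbb M}(\alpha)$. $\square$

Suppose that part 3 fails. Then there are $\alpha_k\in\mathcal K$ and $\beta_k\ne\alpha_k$, with $\alpha_k\preceq\beta_k$, such that

$$\frac{\widehat{\mathbb M}(\beta_k)-\widehat{\mathbb M}(\alpha_k)}{\|\beta_k-\alpha_k\|}\to0.\tag{11}$$

Pass to a subsequence with $\alpha_k\to\alpha\in\mathcal K$ and $\beta_k\to\beta$. The relation $\preceq$ is closed, and $\widehat{\mathbb M}(\alpha)=\widehat{\mathbb M}(\beta)$ by continuity. Part 2 gives $\beta=\alpha$. Also $\alpha\ne\pm\alpha_0$, because $0<\widehat{\mathbb M}(\alpha)<\sigma^2$.

Let $\theta_k<\omega_k$ be the angles in (3). For large $k$, Lemma 5.3 applies to $(\alpha_k,\beta_k)$ with

$$\delta_k=\frac{\sin(\omega_k-\theta_k)}{\sin\theta_k}\ge\tfrac12\|\beta_k-\alpha_k\|,\qquad\delta_k\to0 .$$

Denote the corresponding events by $A_c^k$ and $B_c^k$.

The interval $J'=(\operatorname{ess\,inf}f_\alpha,\operatorname{ess\,sup}f_\alpha)\subset J$ is nonempty. Fix $c\in J'$ that is not an atom of $f_\alpha$ and that $\Psi_0$ takes at most once. This excludes only countably many values. By Theorem 2.1,

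$$\mathbb P(\beta_k^TX>t_{\beta_k}(c))\to\mathbb P(\alpha^TX>t_\alpha(c))\in(0,1).$$

The distribution function of $\alpha^TX$ is continuous, and it is strictly increasing on the interval $\alpha^T\Omega$. Hence $t_{\beta_k}(c)\to t_\alpha(c)\in\alpha^T\Omega$.

Since $\alpha\ne\pm\alpha_0$, we can choose $x_c\in\Omega$ with $\alpha^Tx_c=t_\alpha(c)$ and $\alpha_0^Tx_c\ne q(c)$. By the choice of $c$, there are $\eta>0$ and a closed ball $N\subset\Omega$ centered at $x_c$ on which

$$|\alpha_0^Tx-q(c)|\ge\eta,\qquad|\Psi_0(\alpha_0^Tx)-c|\ge\eta .$$

According to the sign of $\alpha_0^Tx_c-q(c)$, the set $A_c^k\triangle B_c^k$ contains one of the two sets

$$N\cap\big\{0<\pm(\beta_k^Tx-t_{\beta_k}(c))<\eta\delta_k\big\}.$$

As $\beta_k^Tx_c-t_{\beta_k}(c)\to0$, both have volume at least a constant times $\delta_k$ for large $k$. By (A3),

$$\liminf_k\delta_k^{-1}\,\mathbb E\big[|m-c|\,1_{A_c^k\triangle B_c^k}\big]>0 .$$

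This holds for almost every $c\in J'$. Lemma 5.3 and Fatou's lemma now contradict (11). $\square$

### 5.4 Proof of Theorem 2.4

Deducing generic uniqueness from differentiability of a value function is a classical device; see Cox (2020) for related results on random criteria. Here it only shows that all minimizers have the same absolute residual. The following lemma supplies the remaining step.

**Lemma 5.4.** *Under the assumptions of Theorem 2.4, let $\alpha\ne\beta$ both differ from $\pm\alpha_0$, and suppose that $f_\alpha$ is not constant. Then $|m-f_\alpha|$ and $|m-f_\beta|$ are not almost surely equal.*

*Proof.* Note that $P(\Omega)=1$. Write $\psi=\widehat\Psi_\alpha$ and $\varphi=\widehat\Psi_\beta$. We regard $m$, $f(x)=\psi(\alpha^Tx)$ and $g(x)=\varphi(\beta^Tx)$ as functions on $\Omega$, where they are finite. Suppose that $|m-f|=|m-g|$ almost surely, hence on a dense set $D\subset\Omega$.

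Call a *section* a nonempty set of the form $\Omega\cap\{\alpha^Tx=u\}$ or $\Omega\cap\{\beta^Tx=u\}$. Its image under $x\mapsto\alpha_0^Tx$ is a nonempty open interval, equal to $\mathbb R$ if $\Omega=\mathbb R^d$. Either alternative in the theorem therefore implies that

$$m\text{ is not constant on any dense subset of a section.}\tag{12}$$

If $\beta=-\alpha$, then $f-g$ is a nonconstant nondecreasing function of $\alpha^Tx$. There is thus a section at which $f$ and $g$ are continuous and take different constant values. At every continuity point of $m$ in that section, $m=(f+g)/2$. This contradicts (12). We may therefore assume that no two of $\alpha,\beta,\alpha_0$ are collinear.

*Step 1: $f$ and $g$ are continuous.* Suppose that $\psi(u-)<\psi(u+)$ for some $u\in\alpha^T\Omega$. The points of the corresponding section at which both $m$ and $g$ are continuous are dense in it. Approaching such a point $x$ through $D$ from either side gives

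$$|m(x)-\psi(u-)|=|m(x)-g(x)|=|m(x)-\psi(u+)|.$$

So $m(x)=(\psi(u-)+\psi(u+))/2$, contradicting (12). The same argument applies to $\varphi$.

*Step 2: local affinity.* The set $O=\{x\in\Omega:f(x)\ne g(x)\}$ is open, and it is nonempty by Lemma 5.2. We have $2m=f+g$ on $O\cap D$. Taking both one-sided limits of $\Psi_0$ extends this identity to $O$.

Choose $y\perp\beta$ and $z\perp\alpha_0$ with $\alpha^Ty=\alpha^Tz=1$. Taking a difference in direction $y$ and then in direction $z$ eliminates $g$ and $m$. For $u\in\alpha^TO$ and small $r,t$, we get

$$\psi(u+r+t)-\psi(u+r)-\psi(u+t)+\psi(u)=0 .$$

Being continuous, $\psi$ is locally affine on $\alpha^TO$. Likewise $\varphi$ is locally affine on $\beta^TO$.

*Step 3: $P(O)=1$.* Let $O_1$ be a connected component of $O$. On it, $f-g$ equals an affine function $L$, which we may take to be positive there by exchanging $\alpha$ and $\beta$. By continuity of $f-g$, the set $O_1$ is both open and closed in the convex set $\Omega\cap\{L>0\}$. So these two sets are equal.

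On the open intervals $\alpha^TO_1$ and $\beta^TO_1$, the functions $\psi$ and $\varphi$ are affine, with slopes $a$ and $b$, say. Then $\nabla L=a\alpha-b\beta$, and $2m=f+g$ gives $a\alpha+b\beta\in\mathbb R\alpha_0$.

Since $\mathbb Ef=\mathbb Eg$, we have $O_1\ne\Omega$. Hence $L$ is nonconstant and vanishes at some $x\in\Omega$. Non-collinearity now forces both $a\ne0$ and $b\ne0$. Thus $\nabla L$ is collinear with neither $\alpha$ nor $\beta$.

We can therefore enter $O_1$ from $x$ by moving orthogonally to $\alpha$, and also by moving orthogonally to $\beta$. It follows that $\alpha^Tx\in\alpha^TO_1$ and $\beta^Tx\in\beta^TO_1$. So $f-g=L$ on a whole ball around $x$. Apply the argument used for $O_1$ to the component containing the half of this ball where $L<0$. That component is $\Omega\cap\{L<0\}$, and therefore $P(O)=1$.

We conclude that $2m=f+g$ almost surely, with $f\ne m$ and $g\ne m$. But $\|f\|_2^2=\|m\|_2^2-\|m-f\|_2^2<\|m\|_2^2$, and similarly for $g$. This contradicts the triangle inequality. $\square$

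We turn to the theorem. The set $\mathcal G=\bigcup_{\alpha\in\mathcal S}\mathcal C_\alpha$ is the same under every $P_h$. Define

$$\Lambda(h)=\inf_{g\in\mathcal G}\int(1+h)(m-g)^2\,dP,\qquad h\in\mathcal H .$$

This function is concave and bounded, hence locally Lipschitz. A continuous concave function on an open convex subset of a separable Banach space is Gateaux differentiable outside a set that is meagre (Mazur, 1933) and null for every nondegenerate Gaussian measure (Phelps, 1978). Let $\mathcal N$ be this set for $\Lambda$.

Fix $h\notin\mathcal N$, and let $g$ attain $\Lambda(h)$. For $k\in C_0(\mathbb R^d)$ and small $t$ of either sign,

$$\Lambda(h+tk)\le\Lambda(h)+t\int k\,(m-g)^2\,dP .$$

The last integral is therefore the derivative of $\Lambda$ at $h$ in direction $k$. These integrals determine the finite measure $(m-g)^2P$, so all minimizers have the same $|m-g|$.

Now work under $P_h$, which satisfies the same assumptions as $P$. A minimizing index exists by Theorem 2.1. If some $f_\alpha$ with $\alpha\in\mathcal S$ is nonconstant, the minimum is below $\sigma^2$. Suppose there are then two distinct minimizing indices. Neither is $-\alpha_0$, where the profile equals $\sigma^2$. Neither is $\alpha_0$, by Theorem 2.3(2). This contradicts Lemma 5.4. $\square$

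### 5.5 Proof of Theorem 2.5

After the change of variable $\alpha\mapsto\Sigma^{1/2}\alpha$, we may take $X=Z$.

*Part 1.* If $\angle(\alpha,\alpha_0)=\theta$, then $(V,\alpha^TX)$ has the law of $(Z_1,Z_1\cos\theta+Z_2\sin\theta)$. Thus $\widehat{\mathbb M}(\alpha)$ and $\widehat\Psi_\alpha$ depend only on $\theta$, and $G$ is the profile for the planar covariate $(Z_1,Z_2)$.

This covariate satisfies (A1)–(A3). To see this, write $Z=R\xi$, with $\xi$ uniform on the sphere and independent of $R>0$. This gives (A1). For $d=2$, the other two conditions are assumed. For $d\ge3$, the density of $(\xi_1,\xi_2)$ is proportional to $(1-\|z\|^2)^{(d-4)/2}$ on the open unit disc, where it is continuous and positive. Mixing over $R$ gives (A2) and (A3). In both cases the interior of the support is the open disc of radius $\bar r=\operatorname{ess\,sup}R\le\infty$.

For $\theta<\pi/2$, averaging over the signs of $Z_1$ and $Z_2$ gives

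$$\operatorname{cov}\big(m,\operatorname{sign}(\alpha^TX)\big)=\tfrac12\,\mathbb E\Big[\big(\Psi_0(|Z_1|)-\Psi_0(-|Z_1|)\big)\,1\big(|Z_2|\sin\theta<|Z_1|\cos\theta\big)\Big].$$

Since $\sigma^2>0$, we have $\Psi_0(v)>\Psi_0(-v)$ for all sufficiently large $v<\bar r$. The covariance is therefore positive, and $G(\theta)<\sigma^2$. Parts 1 and 2 of Theorem 2.3 give the claim.

*Part 2.* This is a standard consequence of Alexandrov's theorem, by which a finite convex function has a second-order Taylor expansion at almost every point (Evans and Gariepy, 1992, Section 6.4). The function $H(v)=\max_{\alpha\in\mathcal S}\langle\alpha,v\rangle$ is convex, Lipschitz and positively homogeneous. Hence, for almost every $\alpha_0$ on the sphere, there are $p\in\mathbb R^d$ and $C>0$ with

$$H(\alpha_0+v)\le H(\alpha_0)+\langle p,v\rangle+C\|v\|^2\qquad\text{for all }v .$$

For $\alpha\in\mathcal S$, bound the left side below by $\langle\alpha,\alpha_0+v\rangle$ and take $v=(\alpha-p)/(2C)$. This gives

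$$H(\alpha_0)-\langle\alpha,\alpha_0\rangle\ge\|\alpha-p\|^2/(4C).$$

Any point $\alpha^*$ attaining $H(\alpha_0)$ must equal $p$, and (5) follows.

*Part 3.* By (5), $\alpha^*$ is at angle $\theta^*$ from $\alpha_0$. Let $\alpha\in\mathcal S$ be at angle $\theta\ge\theta^*$. Apply Theorem 2.3(3) to the planar covariate, with $\mathcal K$ the set of points whose angle is in $\Theta$. Then

$$G(\theta)-G(\theta^*)\ge\kappa(\cos\theta^*-\cos\theta)\ge\kappa\gamma\|\alpha-\alpha^*\|^2 .$$

This proves the first bound in (6).

For the second, assume $\mathbb M(\alpha,\Psi)<\infty$ and take $\alpha'\preceq\alpha$ at angle $\theta^*$. Then $f_{\alpha'}=\Psi^*(\alpha'^TX)$, and (4) yields

$$\mathbb M(\alpha,\Psi)-G(\theta^*)\ge\|\Psi(\alpha^TX)-\Psi^*(\alpha'^TX)\|_2^2\ge\|\Psi-\Psi^*\|_{F_0}^2 .$$

The last step uses that both projections have law $F_0$, and that the comonotone coupling minimizes the $L_2$-distance between two given laws on the line. $\square$

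## A LSE and MLE with a constrained index

### A.1 Convergence of the estimators

In this appendix $\Psi_0$ takes its values in a compact interval $I$, and $\mathcal M_I$ is the class of nondecreasing functions with values in $I$. By (7), we may take $\widehat\Psi_\alpha\in\mathcal M_I$.

Consider an exponential family with canonical link $\ell$ and cumulant function $B$, so that $B'\circ\ell$ is the identity. Assume that $\ell$ is continuously differentiable on $I$, with $\lambda:=\min_I\ell'>0$. The population likelihood criterion is

$$\mathbb N(\alpha,\Psi)=\mathbb E\big[B\circ\ell(\Psi(\alpha^TX))-Y\ell(\Psi(\alpha^TX))\big].$$

The next result transfers Theorem 2.3 to $\mathbb N$, up to a constant factor.

**Theorem A.1.** *Let $X$ have any distribution. If $\alpha\preceq\beta$ and $\Psi\in\mathcal M_I$, then*

$$\mathbb N(\beta,\Psi)-\mathbb N(\alpha,\widehat\Psi_\alpha)\ge\frac\lambda2\big(\mathbb M(\beta,\Psi)-\widehat{\mathbb M}(\alpha)\big).$$

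Below, the MLE is any minimizer of the empirical version of $\mathbb N$ over $\mathcal S\times\mathcal M_I$. The LSE is any least squares minimizer over $\mathcal S\times\mathcal M$ whose ridge function is bounded by $\max_i|Y_i|$, which truncation always allows. Both exist, since the indices induce finitely many orderings of the sample. Write $(\hat\alpha_n,\hat\Psi_n)$ for either estimator, and $\hat f_n(x)=\hat\Psi_n(\hat\alpha_n^Tx)$.

**Theorem A.2.** *Assume (1) and $\mathbb E\exp(|Y|/b)\le2$ for some $b>0$.*

1. *Assume (A1), and that $\widehat{\mathbb M}$ has a unique minimizer $\alpha^*$ in $\mathcal S$. Then the LSE satisfies $\hat\alpha_n\to\alpha^*$ and $\|\hat f_n-f_{\alpha^*}\|_2\to0$ almost surely.*
2. *Assume the conditions of Theorem 2.5(3). Suppose that every element of $\mathcal S$ has at most $s$ nonzero coordinates, that $n\ge2$, and that $s\log(nd)\le n$. With probability at least $1-4n^{-2}$, the LSE and the MLE satisfy*
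$$\|\hat\alpha_n-\alpha^*\|+\|\hat\Psi_n-\Psi^*\|_{F_0}\le C\log n\,\Big(\frac{s\log(nd)}n\Big)^{1/3},$$
*where $C$ depends only on $b$, $I$, $\ell$ and $\kappa\gamma$.*

### A.2 Proof of Theorem A.1

Put $f=f_\alpha$, $g=\Psi(\beta^TX)$ and $k(c)=\ell(c)-\lambda c$. The function $k$ is nondecreasing on $I$. Since $(B\circ\ell)'(c)=c\,\ell'(c)$, the left side minus the right side equals

$$\mathbb E\int_f^g(c-m)k'(c)\,dc=\mathbb E\int_f^g(c-f)k'(c)\,dc+\mathbb E[(m-f)k(f)]-\mathbb E[(m-f)k(g)].$$

On the right, the first expectation is nonnegative. The second vanishes by (7), and the third is nonpositive by (9). $\square$

### A.3 Proof of Theorem A.2

Put $\varepsilon=s\log(nd)/n$, with $s=d$ in part 1, and $f^*=f_{\alpha^*}$. Let $Q$ and $Q_n$ be the true and empirical laws of $(X,Y)$. The constant $C$ may change from line to line.

We use the relative deviation inequality of Vapnik and Chervonenkis (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1). For a class of sets with growth function $\Pi$, with probability at least $1-2\delta$, every set $A$ of the class satisfies

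$$|Q_n(A)-Q(A)|\le2\sqrt{\max\{Q_n(A),Q(A)\}\,\log(4\Pi(2n)/\delta)/n}.$$

Apply it with $\delta=n^{-2}$ to the sets $(H\setminus H')\times(y,\infty)$, $y\ge-\infty$. Here $H,H'$ are open or closed half-spaces with $s$-sparse normals, including $\emptyset$ and $\mathbb R^d$. Sauer's lemma gives $\Pi(2n)\le d^{2s}(2n+1)^{2s+3}$. Solving the resulting quadratic inequality, we obtain for all these sets

$$|Q_n(A)-Q(A)|\le C\big(\sqrt{\varepsilon Q(A)}+\varepsilon\big).\tag{13}$$

Let $T=3b\log n+\max_{c\in I}|c|$, and let $\tilde Y$ be $Y$ clipped to $[-T,T]$. Then $\mathbb E|Y-\tilde Y|\le2bn^{-3}$. With probability at least $1-4n^{-2}$, (13) holds and $\max_i|Y_i|\le T$. We work on this event.

Put $w=2\cdot1_{[-T,T]}$ for the LSE and $w=\ell'1_I$ for the MLE. The loss of $\hat f_n$ minus the loss of $f^*$ is

$$\Delta=\int(c-Y)\big\{1(\hat f_n>c)-1(f^*>c)\big\}\,w(c)\,dc ,$$

and $Q_n\Delta\le0$. Let $p_c=P(\{\hat f_n>c\}\triangle\{f^*>c\})$, so that $\int p_c\,dc=\|\hat f_n-f^*\|_1$. Write

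$$c-\tilde Y=c+T-\int_{-T}^T1(Y>y)\,dy .$$

Applying (13) at each level and then the Cauchy–Schwarz inequality gives

$$\begin{aligned}Q\Delta\le(Q-Q_n)\Delta&\le CT\int_{-T}^T(\sqrt{\varepsilon p_c}+\varepsilon)\,dc+CTn^{-3}\\&\le C\Big(T^{3/2}\sqrt{\varepsilon\|\hat f_n-f^*\|_1}+T^2\varepsilon\Big).\end{aligned}\tag{14}$$

*Part 1.* Here $Q\Delta=\mathbb M(\hat\alpha_n,\hat\Psi_n)-\widehat{\mathbb M}(\alpha^*)$ and $\|\hat f_n-f^*\|_1\le2T$. By (14) and the Borel–Cantelli lemma, $Q\Delta\to0$ almost surely. Hence $\widehat{\mathbb M}(\hat\alpha_n)\to\widehat{\mathbb M}(\alpha^*)$, and continuity and uniqueness give $\hat\alpha_n\to\alpha^*$. By (4) with $\alpha=\beta=\hat\alpha_n$, we have $\|\hat f_n-f_{\hat\alpha_n}\|_2^2\le Q\Delta$. Theorem 2.1 completes the argument.

*Part 2.* Put $r^2=\mathbb M(\hat\alpha_n,\hat\Psi_n)-\mathbb M(\alpha^*,\Psi^*)$. For the LSE, $r^2=Q\Delta$. For the MLE, take $\alpha'\preceq\hat\alpha_n$ at angle $\theta^*$. By symmetry, $(\alpha',\Psi^*)$ and $(\alpha^*,\Psi^*)$ have the same values of $\mathbb M$ and $\mathbb N$. Theorem A.1 then gives $r^2\le2Q\Delta/\lambda$.

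By (6), the error to be bounded is at most $Cr$. Next, for every $t$,

$$\mathbb P\big(\{\alpha^TX>t\}\triangle\{\alpha^{*T}X>t\}\big)\le\angle(\alpha,\alpha^*)/\pi\le\|\alpha-\alpha^*\|/2 .$$

Indeed, given the radius of the relevant planar projection of $Z$, the two events are arcs of a circle that differ by a rotation through $\angle(\alpha,\alpha^*)$. Integrating over the levels of $\Psi^*$ yields

$$\|\hat f_n-f^*\|_1\le\|\hat\Psi_n-\Psi^*\|_{F_0}+\tfrac12|I|\,\|\hat\alpha_n-\alpha^*\|\le Cr .$$

Now (14) gives $r^2\le C(T^{3/2}\sqrt{\varepsilon r}+T^2\varepsilon)$. Since $\varepsilon\le1$, it follows that $r\le CT\varepsilon^{1/3}$. $\square$
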